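# Half a Nat per Parameter: The Security Boundary of Averaged Gradients in Deep Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a neural network, averaged over a training batch, leaks information about every sample in the batch. Experiments show that the leak shrinks as the batch grows and grows with the model. Its actual size has been known only through loose bounds, or under assumptions such as Gaussian or coordinatewise independent gradients.

We determine it to first order for fully-connected ReLU networks of any fixed depth, with all widths of order $n$, at Gaussian initialization and under the logistic loss. Inputs are Lipschitz images of a Gaussian vector plus Gaussian sensor noise. Finite precision is modeled by vanishing Gaussian noise on the gradient, for example of size $n^{-k}$ for any fixed $k>0$. For $P$ parameters and every batch size $M\ge n\,\mathrm{polylog}\,n$, the gradient carries $(1+o(1))P/(2M)$ nats about each sample, independently of the precision. We also determine the likelihood ratio. The total of $P/2$ nats is divided among the samples in proportion to their squared loss derivatives. This yields a sharp insecure/secure boundary for identifying a sample among candidates, the optimal trade-off for membership inference, and a lower bound on reconstruction error, all against computationally unbounded attackers.

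## 1 Introduction

Distributed learning systems exchange gradients in place of data. A participant averages the gradient over a private batch and reports the result, hoping that each sample is hidden by the others. For small batches this hope fails: the inputs can be reconstructed approximately [1, 2] and even exactly [4].

Pan, Zhang, Yan, Zhu and Yang [3] pointed out that reconstruction, membership inference and property inference tend to weaken on larger batches or smaller models. They asked whether these effects have one cause. For ReLU networks, they showed that a batch can be reconstructed when every sample has enough *exclusively activated neurons* (ExANs). They also showed that the solution is not unique when the first layer is narrower than both the batch and the input.

Non-uniqueness, however, does not say how much an attacker learns. Many batches may share a gradient that still singles out one person in a large population. Accordingly, [3] leaves open a treatment in the language of differential privacy and an extension to other attacks. The underlying question is quantitative: *how much does an averaged gradient reveal about one sample, and what can the best attack do with it?*

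**Our Work.** We answer this question for deep fully-connected ReLU networks (FCNs) with one output and comparable widths, at random initialization, on the data model of Section 3. The answer holds once the batch exceeds the width by a polylogarithmic factor. The gradient is then a sum of about $n$ terms in dimension about $n^2$, and each term is discontinuous in its input. Classical central limit theorems do not apply.

Our starting point is the observation of [3] that the gradient is linear in the inputs once the activation patterns and loss derivatives are fixed. There it gives an attack. Here it shows that part of the randomness in the inputs reaches the gradient as Gaussian noise, which covers almost every direction of parameter space. We make three contributions.

**(1) The Leakage Law.** One sample leaks $(1+o(1))P/(2M)$ nats on average. The share of a sample with loss derivative $g$ is
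$$\frac{P}{2M}\cdot\frac{g^2}{\mathbb E g^2}.$$
Depth and widths enter the average only through $P$ (Theorem 1).

**(2) Matching Insecure and Secure Boundaries.** For $M\ll P$, a sample can be identified among $K$ candidates when its share exceeds $\log K$, and by no attack when it is smaller, up to lower-order terms. For $M$ of order $P$, a typical sample has the privacy profile of a Gaussian mechanism (Section 6).

**(3) A Gaussian Entropy Theorem.** Behind both results, the gradient is within $o(P)$ of a Gaussian in relative entropy. For $M\ge n^{1+\alpha}$ this holds even at resolution $\exp(-n^{c})$, with $c>0$ depending on $\alpha$ (Theorem 2).

## 2 Related Work

**Data Reconstruction Attacks.** Gradient matching [1, 2] was followed by analytic attacks based on neuron exclusivity [3], low rank and sparsity [4, 5], tensor decomposition [6] and peeling [7]. These works show what particular attacks achieve. They do not limit other attacks on large batches.

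**Upper Bounds on Leakage.** Let $\Sigma$ be the covariance of one sample's gradient and $\eta$ the noise level. The Gaussian channel bound used in PAC privacy [8] gives $\frac1{2M}\log\det(I+\Sigma/\eta^2)$ nats per sample. This diverges as $\eta\to0$, and can exceed our answer by a power of $n$. Elkordy et al. [9] bound the leakage of secure aggregation without added noise, and their bounds contain the Gaussian term that we obtain. They assume that per-sample gradients have independent coordinates after whitening, or are uniformly log-concave. They note that their justification of the first assumption excludes ReLU networks. The second fails because ReLU gradient entries have atoms at zero.

**Optimal Membership Inference.** Sankararaman et al. [10] and Azize and Basu [11] analyze the optimal test for a mean with independent coordinates. The linear score that we use appears in [11]. Leemann, Pawelczyk and Kasneci [12] derive Gaussian trade-off curves for SGD after replacing the batch gradient by its Gaussian approximation. We prove such a conclusion for the actual gradient of a deep network. We also reach $M\ll P$, where the relevant task is identification among many candidates, as in [13].

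**Gaussian Approximation.** Entropic and Stein-type limit theorems are known for Wishart matrices and tensors [14, 15]. Our coarse-scale argument uses the Stein kernels of [15, 16, 17]. Extracting a smooth noise component from each summand is a classical idea; see [18]. Bounding Gram matrices by high Hermite degrees is standard in neural tangent kernel theory [19]. The new ingredients are the adaptive extraction in Lemma 1 and the separation of activation paths in Proposition 1.

## 3 Preliminary

**Fully-Connected ReLU Networks.** Fix $H\ge1$ and $\Lambda\ge1$, and let $n\le d_0,\dots,d_H\le\Lambda n$. The matrices $W_\ell\in\mathbb R^{d_{\ell+1}\times d_\ell}$, $0\le \ell<H$, have $\mathcal N(0,2/d_\ell)$ entries. The vector $a\in\mathbb R^{d_H}$ has $\mathcal N(0,1)$ entries. All entries are independent. For an input $x_0=x$, put
$$u_\ell=W_{\ell-1}x_{\ell-1},\quad D_\ell=\mathrm{diag}\,\mathbf 1\{u_\ell>0\},\quad x_\ell=D_\ell u_\ell,\quad f(x)=a^\top x_H/\sqrt n .$$
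The matrices $D_1,\dots,D_H$ form the *activation pattern*. The number of parameters is $P=\sum_{\ell<H}d_\ell d_{\ell+1}+d_H=\Theta(n^2)$.

**Data.** A sample is $Z=(X,Y)$, with
$$X=F(\xi)+\sigma\xi'.$$
Here $\xi,\xi'$ are independent standard Gaussian vectors, and $\xi$ may have any dimension. The map $F$ is $\Lambda$-Lipschitz, $\mathbb E\|F(\xi)\|\le\Lambda\sqrt n$, and $1/\Lambda\le\sigma\le\Lambda$. The label $Y\in\{0,1\}$ is an arbitrary, possibly randomized, function of $\xi$. Thus $F$ generates the signal and $\sigma\xi'$ is sensor noise. The data are independent of the weights.

**Gradient of One Sample.** The logistic loss has derivative $g(Z)=(1+e^{-f(X)})^{-1}-Y$. Define
$$v_H=a,\quad \delta_\ell=D_\ell v_\ell,\quad v_\ell=W_\ell^\top\delta_{\ell+1},\quad J_0=I,\quad J_\ell=D_\ell W_{\ell-1}J_{\ell-1}.$$
Let $A(x):\mathbb R^{d_0}\to\mathbb R^P$ be the linear map
$$A(x)y=\big(\delta_1(J_0y)^\top,\dots,\delta_H(J_{H-1}y)^\top,\;J_Hy\big).$$
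It depends on $x$ only through the activation pattern. The gradient of the loss, multiplied by $\sqrt n$, is
$$\phi(Z)=g(Z)\,A(X)X. \tag{1}$$
With the weights fixed, write $\bar\phi=\phi-\mathbb E\phi$ and $\Sigma=\mathrm{Cov}\,\phi$.

**Conventions.** Logarithms are natural, $h$ is differential entropy, and $\Phi$ is the normal distribution function. Constants $c,C>0$ depend only on $H$ and $\Lambda$, and $n$ is large in terms of these.

A number $\varepsilon$ is *admissible* if $n^{-c}\le\varepsilon\le1/\log n$. The constant $c$ decreases from one result to those that use it, so each result may be applied to a fixed power of $\varepsilon$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event is *overwhelming* if its complement has negligible probability.

**Standard Tools.** Throughout, $N$ is an independent standard Gaussian vector in $\mathbb R^P$.

- **(T1)** [20] Any law $\nu$ can be coupled with the standard Gaussian law $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\gamma)$.
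- **(T2)** For square-integrable $U,V\in\mathbb R^P$,
$$|h(U+tN)-h(V+tN)|\le t^{-1}\sqrt{P\,\mathbb E\|U-V\|^2}.$$
This follows from the HWI inequality [21], because both smoothed laws have Fisher information at most $P/t^2$.
- **(T3)** [22] Let $B$ be a sum of independent positive semidefinite matrices of dimension at most $P$ and norm at most $b$, and let $m=\lambda_{\min}(\mathbb EB)$. Then $\Pr[\lambda_{\min}(B)\le m/2]\le Pe^{-m/(8b)}$ and $\mathbb E\|B\|\le2\|\mathbb EB\|+b\log P$.
- **(T4)** [23] If $d=\mathrm{KL}(\nu\|\nu')$, then $\mathbb E_\nu|\log(d\nu/d\nu')|\le d+\sqrt{2d}$.
- **(T5)** [16] Let $\omega,\tilde\omega$ be independent standard Gaussian vectors and $\omega_t=t\omega+\sqrt{1-t^2}\,\tilde\omega$. For Lipschitz $p,q$,
$$\mathrm{Cov}(p(\omega),q(\omega))=\int_0^1\mathbb E\langle\nabla p(\omega_t),\nabla q(\omega)\rangle\,dt .$$
In particular, $\mathrm{Var}\,p(\omega)\le\mathrm{Lip}(p)^2$.

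## 4 Overview of the Analysis

**Threat Model.** The batch $Z_1,\dots,Z_M$ consists of independent samples. The attacker knows the weights, the data distribution and $M$, and has unlimited computing power. It observes
$$G=S_M+\eta N,\qquad S_M=M^{-1/2}\sum_{m=1}^M\bar\phi(Z_m).$$
Up to a known shift and scale, $S_M$ is the averaged gradient. Its entries typically have order one, so $\eta=2^{-b}$ models $b$ bits of precision.

Let $p(\cdot\mid z)$ be the density of $G$ given $Z_1=z$, and $p(\cdot)$ its marginal density. The optimal attacks are governed by the log-likelihood ratio
$$\iota(z,G)=\log\frac{p(G\mid z)}{p(G)},\qquad \mathbb E\,\iota(Z_1,G)=I(Z_1;G).$$

**Definition 1 (Leakage Parameters).** Put $\lambda=P/M$ and
$$\mu(z)=|g(z)|\sqrt{\frac{\lambda}{\mathbb Eg^2}},\qquad \kappa(z)=\bar\phi(z)^\top(\Sigma+\eta^2I)^{-1}\bar\phi(z).$$
The *linear score* is
$$L(z,G)=\frac{\bar\phi(z)^\top(\Sigma+\eta^2I)^{-1}G}{\sqrt M}-\frac{\kappa(z)}{2M}.$$

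The quantity $\kappa(z)$ is a graded form of exclusivity. It is large when $z$ moves the gradient in directions that other samples seldom use.

**Summary of Key Results.** Both theorems assume the setting of Section 3.

**Theorem 1 (Leakage Law).** *Let $\varepsilon$ be admissible. With probability at least $1-\varepsilon$ over the weights, the following hold for all $M\ge n\varepsilon^{-C}$ and $e^{-1/\varepsilon}\le\eta\le\varepsilon^C$. Write $U\approx V$ if $\Pr[\,|U-V|>\varepsilon(\lambda+\sqrt\lambda)\,]\le\varepsilon$.*

*(a)* $\;\big|I(Z_1;G)-\frac P{2M}\big|\le\varepsilon\frac PM$.

*(b) There is a standard normal variable $\mathcal N$, independent of $Z_1$, such that*
$$\iota(Z_1,G)\approx\tfrac12\mu(Z_1)^2+\mu(Z_1)\,\mathcal N .$$

*(c) We have $\iota(Z_1,G)\approx L(Z_1,G)$. For a fresh sample $Z$, we have $L(Z,G)\approx-\frac12\mu(Z)^2+\mu(Z)\mathcal N'$, where $\mathcal N'$ is standard normal and independent of $Z$.*

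For example, $\varepsilon=\log^{-2}n$ covers all $M\ge n\log^{2C}n$ and $\eta=n^{-k}$ for any fixed $k>0$. Taking $\varepsilon$ to be a small power of $1/n$ covers $M\ge n^{1+\alpha}$ with polynomially many bits.

Theorem 1 is derived in Appendix A.6 from the next result.

**Theorem 2 (Gaussian Entropy).** *Let $\varepsilon$ be admissible. With probability at least $1-\varepsilon$ over the weights:*

*(i) For all $M\ge n\varepsilon^{-C}$ and $\eta\ge e^{-1/\varepsilon}$,*
$$\mathrm{KL}\big(G\,\|\,\mathcal N(0,\Sigma+\eta^2I)\big)\le\varepsilon P .$$

*(ii) All but $\varepsilon P$ eigenvalues of $\Sigma$ are at least $\varepsilon^C$.*

*(iii) For all $0<\eta\le\varepsilon^C$, $\ \mathbb E\,|\kappa(Z)-Pg(Z)^2/\mathbb Eg^2|\le\varepsilon P$.*

## 5 The Gaussian Noise inside a Gradient

We prove Theorem 2(i) at two scales. At fine scales, the low-order digits of the gradient are close to pure noise. At a coarse scale, the gradient is close to Gaussian. Omitted proofs are in the appendix, and $\varepsilon$ is always admissible.

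Call the weights *regular* if $\|W_\ell\|\le C$, $\|a\|\le C\sqrt n$, and all entries of $\sqrt n\,W_\ell$ and $a$ are at most $\log n$ in absolute value. This is an overwhelming event. It implies $\|A\|^2\le Cn$ for every activation pattern.

**Freezing the Activation Pattern.** We split off a small part of the sensor noise and reveal only its components that could flip a neuron or change the output.

**Lemma 1 (Hidden Gaussian).** *Let $n^{-1/2}\le s\le\varepsilon^3$ and $\rho=s\varepsilon^{-2}$. Write $X=X^\circ+s\zeta$, with $\zeta$ standard Gaussian and independent of $(X^\circ,Y)$. For fixed weights, there are $\sigma$-fields $\mathcal F_0=\sigma(X^\circ,Y)\subset\dots\subset\mathcal F_{H+1}$, adapted orthogonal projections $\Pi_\ell$, and adapted $0/1$ diagonal matrices $\tilde D_1,\dots,\tilde D_H$, such that:*

1. *Given $\mathcal F_\ell$, the input $X$ is Gaussian with covariance $s^2\Pi_\ell$. The output computed with the gates $\tilde D$ is $\mathcal F_{H+1}$-measurable.*
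2. *For regular weights, $\tilde D=D(X)$ except with probability $\exp(-c\varepsilon^{-4})$.*
3. *With overwhelming probability over weights and data, every $\Pi_\ell$ has corank at most $C\rho n$.*
4. *For $\ell\le H$, the matrices $\tilde D_\ell,\Pi_\ell$ depend on the weights only through $W_0,\dots,W_{\ell-1}$.*

*Proof.* At stage $\ell\le H$, put
$$\tilde u_\ell=W_{\ell-1}\tilde D_{\ell-1}\cdots\tilde D_1W_0X,\qquad m_\ell=\mathbb E[\tilde u_\ell\mid\mathcal F_{\ell-1}].$$
Call neuron $j$ *frozen* if $|m_{\ell,j}|\le\rho$. Form $\mathcal F_\ell$ by revealing $\tilde u_{\ell,j}$ for every frozen $j$. Set its gate to $\mathbf 1\{\tilde u_{\ell,j}>0\}$, and set each other gate to $\mathbf 1\{m_{\ell,j}>0\}$. At stage $H+1$, reveal $a^\top\tilde D_H\tilde u_H$.

Each stage conditions a Gaussian vector on linear functionals determined by the earlier stages. This gives 1, and 4 is clear.

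For regular weights, $\tilde u_{\ell,j}-m_{\ell,j}$ is conditionally Gaussian with standard deviation at most $Cs$. So all these differences lie in $[-\rho,\rho]$, except with probability $Cn\exp(-c\varepsilon^{-4})$. On that event, induction gives $\tilde u_\ell=u_\ell$ and $\tilde D_\ell=D_\ell$. This proves 2, since $\log n\le1/\varepsilon$. On the same event every frozen neuron has $|u_{\ell,j}|\le2\rho$, so 3 follows from Lemma 3(b) in the appendix. ∎

By (1), the unrevealed noise enters the gradient linearly through $A(X)$. We must show that it reaches almost all $P$ directions, although one sample has only $O(n)$ degrees of freedom.

**Separating Activation Paths.** A *path* $\pi=(j_1,\dots,j_H)$ chooses one neuron in each hidden layer. Put
$$D_\pi=\prod_{\ell}[D_\ell]_{j_\ell j_\ell},\qquad p_\pi=\Pr_X\big[\,|u_{\ell,j_\ell}(X)|\le\varepsilon^{4H+1}\text{ for all }\ell\,\big].$$
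The next result limits cancellation among the $\Theta(n^H)$ path indicators.

**Proposition 1 (Path Separation).** *With overwhelming probability over the weights, all real families $(b_\pi)$ satisfy*
$$\mathbb E_X\Big(\sum_\pi b_\pi D_\pi(X)\Big)^2\ge\sum_\pi(c\,p_\pi-n^{-1})\,b_\pi^2 .$$

**Proposition 2 (Nondegeneracy).** *With probability at least $1-\varepsilon$ over the weights, all but $\varepsilon P$ eigenvalues of $Q=\mathbb E_X[AA^\top]$ are at least $\varepsilon^C$.*

Together with Lemma 1, this controls the fine scales.

**Proposition 3 (Fine Scales).** *There is a fixed power $t\le\varepsilon$ of $\varepsilon$ such that the following holds with probability at least $1-\varepsilon$ over the weights. All but $\varepsilon P$ eigenvalues of $\Sigma$ are at least $t^2$, and for all $M\ge n\varepsilon^{-C}$,*
$$h(S_M+tN)-h(S_M+e^{-1/\varepsilon}N)\le\varepsilon P .$$

**Gaussian Behavior at a Coarse Scale.** Here we may smooth the gates and use Stein's method.

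**Proposition 4 (Coarse Scale).** *With overwhelming probability over the weights, all $M\ge n\varepsilon^{-44}$ satisfy*
$$\mathrm{KL}\big(S_M+\varepsilon N\,\|\,\mathcal N(0,\Sigma+\varepsilon^2I)\big)\le\varepsilon P .$$

*Proof of Theorem 2(i) and (ii).* Apply Proposition 3 with $\varepsilon^2$. This gives (ii) and a scale $t\le\varepsilon^2$. Apply Proposition 4 with $t$.

The divergence in (i) equals $h(\mathcal N(0,\Sigma+\eta^2I))-h(S_M+\eta N)$, and the first term increases with $\eta$. At $\eta=e^{-1/\varepsilon^2}$ the divergence is therefore at most $tP+\varepsilon^2P\le\varepsilon P$. Data processing extends this to all larger $\eta$. ∎

Part (iii) is proved in Appendix A.5.

## 6 Security Boundaries

In this section the weights, $M$ and $\eta$ are as in Theorem 1.

**Identification among Candidates.** The attacker receives $Z_1$ and $K-1$ fresh samples in random order, and must point to $Z_1$.

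**Corollary 1 (Sharp Boundary).** *Suppose $\lambda\ge\varepsilon^{-4}$, and write $\mu=\mu(Z_1)$.*

- ***Insecure side.*** *The maximum-likelihood attacker satisfies*
$$\Pr\big[\text{failure and }\tfrac12\mu^2\ge\log K+4\varepsilon\lambda\big]\le3\varepsilon .$$
- ***Secure side.*** *Every attacker satisfies*
$$\Pr\big[\text{success and }\tfrac12\mu^2\le\log K-4\varepsilon\lambda\big]\le3\varepsilon .$$

*Proof.* Since $\mathbb E(\mu\mathcal N)^2=\lambda$, Theorem 1(b) and Chebyshev's inequality give $|\iota(Z_1,G)-\mu^2/2|\le3\varepsilon\lambda$, except with probability $2\varepsilon$. The rest is the usual information-spectrum argument [24].

A fresh sample has $\mathbb E\,e^{\iota(Z,G)}=1$. Hence some fresh candidate reaches $\iota\ge\log K+\varepsilon\lambda$ with probability at most $e^{-\varepsilon\lambda}\le\varepsilon$. This proves the first claim.

For the second, let $\mathbb E_0$ denote expectation when all candidates $Z'_k$ are independent of $G$. For any $t$,
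$$\Pr[\text{success},\ \iota(Z_1,G)\le t]=\frac1K\sum_k\mathbb E_0\big[e^{\iota(Z'_k,G)}\mathbf 1\{\iota(Z'_k,G)\le t,\ \text{output}=k\}\big]\le\frac{e^t}K .$$
Take $t=\log K-\varepsilon\lambda$. ∎

**Membership Inference.** The privacy profile of a sample $z$ is
$$\Delta_z(t)=\sup_E\big\{\Pr[G\in E\mid Z_1=z]-e^t\Pr[G\in E]\big\},\qquad t\in\mathbb R .$$
It is the least $\delta$ for which the $(t,\delta)$ differential privacy inequality holds between a batch containing $z$ and a fresh batch. The Gaussian mechanism with parameter $\mu$ has profile [25]
$$\Delta^{\mu}(t)=\Phi(\mu/2-t/\mu)-e^t\,\Phi(-\mu/2-t/\mu).$$

**Corollary 2 (Privacy Profile).** $\ \mathbb E_Z\sup_t|\Delta_Z(t)-\Delta^{\mu(Z)}(t)|\le\varepsilon(1+\lambda+\sqrt\lambda)$.

*Proof.* We have $\Delta_z(t)=\mathbb E[(1-e^{t-\iota})_+\mid Z_1=z]$. The same formula with $\mu^2/2+\mu\mathcal N$ in place of $\iota$ gives $\Delta^\mu$. The integrand takes values in $[0,1]$ and is $1$-Lipschitz in $\iota$. Apply Theorem 1(b). ∎

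Thus, for $M$ of order $P$, the best advantage against a typical sample is $2\Phi(\mu/2)-1+o(1)$. By Theorem 1(c), the linear score has approximately the laws $\mathcal N(\pm\mu^2/2,\mu^2)$ for members and non-members. These are the laws of the optimal statistic for the Gaussian mechanism.

**Reconstruction without Candidates.** We allow the best matching between guesses and inputs, as is usual in evaluations.

**Corollary 3 (Reconstruction Error).** *Any guesses $\hat X_1,\dots,\hat X_M$ computed from $G$ satisfy*
$$\frac1{d_0}\mathbb E\min_k\|X_1-\hat X_k\|^2\ge\frac{e^{2h(X)/d_0}}{2\pi e}\,\exp\Big(-\frac{(1+2\varepsilon)\lambda+2\log M}{d_0}\Big).$$

*Proof.* The best guess $\hat X$ is determined by the list and one of $M$ indices. So $I(X_1;\hat X)\le I(Z_1;G)+\log M$. Also $h(X_1-\hat X)\ge h(X)-I(X_1;\hat X)$. Bound the left side by the Gaussian maximum-entropy inequality and use Theorem 1(a). ∎

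The first factor is at least $\sigma^2$. The second is $1-o(1)$ when $M$ is polynomial in $n$. For isotropic Gaussian inputs and such $M$, no attack does asymptotically better than guessing the mean.

## 7 Discussions

**On the Precision.** Some limit on precision is necessary, and ExANs are the reason. Suppose $f$ is not identically zero. For every $M$, with positive probability some first-layer neuron is activated only by $X_1$ and receives a nonzero backward signal. Its row of the exact gradient is then a nonzero multiple of $X_1$. For an independent input this has probability zero. Hence $I(Z_1;S_M)=\infty$.

**On the Batch Size.** The range of $M$ is optimal up to logarithmic factors. An activation pattern has entropy $O(n)$, and given the pattern, $\phi(Z)$ lies in a subspace of dimension at most $d_0$. For regular weights and $\eta\le1$, the Gaussian channel bound therefore gives $I(Z_1;G)\le Cn\log(n/\eta)$. At $\eta=1/n$ this is $o(P/M)$ whenever $M=o(n/\log n)$, so the law fails there.

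**Limitations & Future Directions.** We treat one gradient of a binary classifier at initialization. Trained weights, convolutions and the narrow bottleneck proposed in [3] are not covered. Corollary 2 concerns typical samples among unknown random companions, and is not worst-case differential privacy. We do not show that the attacker in Corollary 1 is efficient. The exponents $C$ are not optimized, and we report no experiments.

## 8 Conclusion

For deep random FCNs on the data model considered here, and batches somewhat larger than the width, gradient leakage is governed by the ratio $P/M$. Each parameter contributes half a nat, and the samples share the total according to their squared loss derivatives. This one law locates the boundary for identification, gives the optimal trade-off for membership inference, and limits every reconstruction attack.

## Appendix A: Omitted Proofs

Suppose an event fails with negligible probability $p$ over weights and data. By Markov's inequality, outside a set of weights of probability $\sqrt p$, it fails with conditional probability at most $\sqrt p$. We use this without further comment.

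### A.1 Regularity and a Smooth Surrogate

The first lemma replaces the gradient by a smooth one whose loss derivative is independent of the rest. The second collects the routine estimates used in its proof and elsewhere.

**Lemma 2.** *With overwhelming probability over the weights, $Z$ can be coupled with a standard Gaussian vector $\omega$ and a variable $\hat g\in[-1,1]$ independent of $\omega$, so that $|\hat g-g|\le\varepsilon^8$ and*
$$\mathbb E\|\phi(Z)-\hat g\,(\Psi(\omega)+m)\|^2\le C\varepsilon^6P .$$
*Here $m$ is a fixed vector. The map $\Psi$ has mean zero, norm at most $Cn$, Lipschitz constant at most $C\sqrt n\,\varepsilon^{-9}$, and derivative of rank at most $d_0$.*

**Lemma 3.** *Each of the following is overwhelming over the weights and $X$.*

*(a) $c\sqrt n\le\|x_\ell\|\le C\sqrt n$ and $\|J_\ell\|_F^2\ge cn$ for $0\le\ell\le H$.*

*(b) For a given $\rho\ge n^{-1/2}$, at most $C\rho n$ neurons have $|u_{\ell,j}|\le\rho$.*

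*(c) If $(X,X^\circ)$ is independent of the weights, then $\|u_\ell(X)-u_\ell(X^\circ)\|_\infty\le Cn^{-1/2}\|X-X^\circ\|\log n$.*

*(d) $\|v_\ell\|_\infty\le C\log n$ for $1\le\ell\le H$.*

*Proof of Lemma 3.* For $\ell=0$, the upper bound in (a) is Gaussian concentration, and the lower bound comes from the sensor noise.

Given the lower layers, the rows $w$ of $W_\ell$ are independent. The variables $\mathbf 1\{w^\top x_\ell>0\}(w^\top x_\ell)^2$ and $\mathbf 1\{w^\top x_\ell>0\}\|J_\ell^\top w\|^2$ have bounded subexponential norms. By symmetry their means are $\|x_\ell\|^2/d_\ell$ and $\|J_\ell\|_F^2/d_\ell$. Bernstein's inequality and induction give (a).

The $u_{\ell,j}$ are then conditionally independent Gaussians with variance in $[c,C]$. Chernoff's bound gives (b). Part (c) is a Gaussian tail bound for $W_{\ell-1}(x_{\ell-1}(X)-x_{\ell-1}(X^\circ))$.

For (d), the case $\ell=H$ is regularity. For $\ell<H$, condition on $x_\ell$, $u_{\ell+1}$ and the weights above $W_\ell$. These determine $\delta_{\ell+1}$, and leave $W_\ell$ a fresh Gaussian on $x_\ell^\perp$. So $v_\ell$ equals $x_\ell\langle u_{\ell+1},\delta_{\ell+1}\rangle/\|x_\ell\|^2$ plus a centered Gaussian vector with coordinate variances at most $C$. The first term has entries at most $C\|x_\ell\|_\infty\le C\log n$. ∎

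*Proof of Lemma 2.* Put $\tau=\varepsilon^8$ and $\chi(u)=\min(1,u_+/\tau)$. Let $\mathrm{clip}$ truncate entries at the bound of Lemma 3(d). Define
$$\hat v_H=a,\qquad\hat\delta_\ell=\chi(u_\ell)\odot\mathrm{clip}(\hat v_\ell),\qquad\hat v_\ell=W_\ell^\top\hat\delta_{\ell+1}.$$
Let $\hat x_\ell$ be the projection of $x_\ell$ onto the ball of radius $C\sqrt n$ from Lemma 3(a). Set
$$\hat\psi=(\hat\delta_1\hat x_0^\top,\dots,\hat\delta_H\hat x_{H-1}^\top,\hat x_H),$$
viewed as a function of $\omega^0=(\xi,\xi')$.

By downward induction, $\hat\delta_\ell$ has norm at most $C\sqrt n$ and Lipschitz constant at most $C\tau^{-1}\log n$. So $\hat\psi$ has the stated norm and Lipschitz bounds. It factors through $X$, which gives the rank bound.

On the events of Lemma 3,
$$\|\delta_\ell-\hat\delta_\ell\|\le C\sqrt{\tau n}\log n+C\|\delta_{\ell+1}-\hat\delta_{\ell+1}\|,$$
with no last term for $\ell=H$. The complementary event contributes negligibly by Cauchy–Schwarz. Hence $\mathbb E\|A(X)X-\hat\psi(\omega^0)\|^2\le C\varepsilon^6P$.

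Let $\hat g$ be $g$ rounded toward zero to a multiple of $\tau$. Then $I(\omega^0;\hat g)\le\log(3/\tau)$. Apply (T1) conditionally on $\hat g$. This gives a standard Gaussian $\omega$ independent of $\hat g$, with $\mathbb E\|\omega-\omega^0\|^2\le C\log n$. Replacing $\omega^0$ by $\omega$ costs at most $Cn\varepsilon^{-18}\log n\le\varepsilon^6P$ in mean square. Take $m=\mathbb E\hat\psi$ and $\Psi=\hat\psi-m$. ∎

### A.2 Proof of Proposition 1

**A Gaussian estimate.** Let $y_j$, for at most $\Lambda n$ indices $j$, be jointly Gaussian. Assume their variances are at least $cs^2$ and their correlations are at most $n^{-1/3}$ in absolute value. We claim that, for a negligible $\vartheta$ and all real $b_j$,
$$\mathbb E\Big(\sum_jb_j\mathbf 1\{y_j>0\}\Big)^2\ge\sum_j\big(c\Pr[|y_j|\le s\varepsilon]-\vartheta\big)b_j^2. \tag{2}$$

Let $t_j$ be the mean of $y_j$ divided by its standard deviation. Let $\alpha_k(t)$ be the orthonormal Hermite coefficients of $\mathbf 1\{\,\cdot+t>0\}$. Degree $k$ contributes to the left side the quadratic form of the $k$-th entrywise power of the correlation matrix, evaluated at $(b_j\alpha_k(t_j))_j$. Every such power is positive semidefinite. For $k\ge4$ it is at least $I/2$, by diagonal dominance. The left side is therefore at least $\frac12\sum_jb_j^2\sum_{k\ge4}\alpha_k(t_j)^2$.

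For $k\ge1$ we have $\alpha_k(t)^2=\Phi'(t)^2\,\mathrm{He}_{k-1}(t)^2/k!$. Thus
$$\sum_{k\ge4}\alpha_k(t)^2=\Phi(t)\Phi(-t)-O\big((1+t^4)\Phi'(t)^2\big).$$
The left side is positive and continuous, and its ratio to $\Phi(-|t|)$ tends to $1$ as $|t|\to\infty$. So it is at least $c\,\Phi(-|t|)\ge c\,\Phi'(t)/(1+|t|)$.

If $|t_j|\le\log n$, then
$$\Pr[|y_j|\le s\varepsilon]\le C\varepsilon\,\Phi'(t_j)\le C\,\Phi'(t_j)/(1+|t_j|).$$
Otherwise this probability is negligible. This proves (2).

**Removing one layer.** For an upper path $\pi'=(j_{\ell+1},\dots,j_H)$, define
$$R_{\pi'}(x)=\sum_{j_1,\dots,j_\ell}b_{(j_1,\dots,j_\ell,\pi')}\prod_{i\le\ell}[D_i(x)]_{j_ij_i},\qquad
\chi^r_{\pi'}(x)=\prod_{i>\ell}\mathbf 1\{|u_{i,j_i}(x)|\le r\}.$$
Put $T_\ell(r)=\sum_{\pi'}\mathbb E[\chi^r_{\pi'}(X)R_{\pi'}(X)^2]$. Then $T_H(\varepsilon)$ is the left side of the proposition, and $T_0(\varepsilon^{4H+1})=\sum_\pi p_\pi b_\pi^2$. It suffices to show, for $r=\varepsilon^{4(H-\ell)+1}$ and a negligible $\vartheta$, that
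$$T_\ell(r)\ge c\,T_{\ell-1}(r\varepsilon^4)-\vartheta\|b\|^2. \tag{3}$$
All sums below are at most $n^C\|b\|^2$. So discarding a negligible event that does not depend on $b$ only changes $\vartheta$.

Apply Lemma 1 with $s=r\varepsilon^3$. By Lemma 3(c), all preactivations at $X$ and $X^\circ$ differ by at most $r/4$, with overwhelming probability. In that case
$$\chi^r_{\pi'}(X)\ge\chi^{r/2}_{\pi'}(X^\circ)\ge\chi^{r/4}_{\pi'}(X). \tag{4}$$
The middle term is $\mathcal F_0$-measurable. Also, with overwhelming probability,
$$R_{\pi'}=\sum_j\mathbf 1\{\tilde u_{\ell,j}>0\}\,\tilde R_{(j,\pi')},$$
where $\tilde R_{(j,\pi')}$ uses the gates $\tilde D_1,\dots,\tilde D_{\ell-1}$ and is $\mathcal F_{\ell-1}$-measurable.

Given $\mathcal F_{\ell-1}$, the vector $\tilde u_\ell$ is Gaussian with covariance $s^2W_{\ell-1}BB^\top W_{\ell-1}^\top$. Here $B=\tilde J_{\ell-1}\Pi_{\ell-1}$, and $\tilde J$ is formed with the gates $\tilde D$. By Lemmas 1 and 3(a), with overwhelming probability,
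$$\|B\|\le C,\qquad\|B\|_F^2\ge cn-C\varepsilon^2n .$$
By part 4 of Lemma 1, $B$ is independent of the rows $w_j$ of $W_{\ell-1}$. Gaussian concentration then gives $\|B^\top w_j\|^2\ge c$ and $|w_j^\top BB^\top w_k|\le Cn^{-1/2}\log n$ for all $j\ne k$, with overwhelming probability.

So (2) applies conditionally on $\mathcal F_{\ell-1}$, outside a negligible $\mathcal F_{\ell-1}$-measurable event. With the first inequality in (4), it gives
$$T_\ell(r)\ge c\sum_{\pi',j}\mathbb E\Big[\chi^{r/2}_{\pi'}(X^\circ)\,\mathbf 1\{|\tilde u_{\ell,j}|\le r\varepsilon^4\}\,\tilde R_{(j,\pi')}^2\Big]-\vartheta\|b\|^2 .$$
Remove the tildes by Lemma 1 and use the second inequality in (4). This proves (3). ∎

### A.3 Proof of Proposition 2

**Most paths have $p_\pi\ge\varepsilon^C$.** Draw $n'\le n^{1/4}$ independent inputs. Let $\Gamma_\ell$ be the Gram matrix of their activations $x_\ell$, multiplied by $2/d_\ell$. We first show that, with overwhelming probability, every $\Gamma_\ell$ has bounded diagonal and satisfies $\Gamma_\ell\succeq cI$.

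The diagonal bound is Lemma 3(a). For the lower bound at $\ell=0$, project the inputs onto the orthogonal complement of their $n'$ signals $F(\xi)$. What remains is a tall Gaussian matrix, with least singular value at least $c\sqrt n$.

Suppose $\Gamma_\ell\succeq cI$. The preactivations of one neuron in the next layer have the law of
$$y+\sqrt c\,y', \tag{5}$$
where $y\sim\mathcal N(0,\Gamma_\ell-cI)$ and $y'\sim\mathcal N(0,I)$ are independent. Given $y$, their positive parts are independent. The $i$-th has variance bounded below whenever $y_i\ge0$, which has probability at least $1/2$. Hence $\mathbb E[\Gamma_{\ell+1}\mid\Gamma_\ell]\succeq c'I$. By Bernstein's inequality, every entry deviates from its mean by at most $n^{-1/3}$. As $n'n^{-1/3}\to0$, the induction closes.

Now fix a path and put $\gamma=\varepsilon^{2H+10}$. Say that an input *survives* layer $\ell$ if $|u_{i,j_i}|\le\varepsilon^{4H+1}$ for all $i\le\ell$. Condition on the inputs and the layers up to $\ell$, and use (5) for the next neuron on the path.

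By Markov's inequality, except with probability $\gamma$, at least half of the current survivors have $y_i^2\le C\log(1/\gamma)$. Given $y$, each of these survives the next layer independently with probability at least $\varepsilon^k$, for a constant $k$. Take $n'=\lceil\varepsilon^{-H(k+1)-2}\rceil$. Chernoff's bound shows that a fraction at least $\varepsilon^{k+1}$ survives each layer, except with probability $2\gamma$. Therefore
$$\mathbb E(1-p_\pi)^{n'}=\Pr[\text{no input survives layer }H]\le C\gamma .$$

Call $\pi$ *bad* if $p_\pi<1/(2n')$. Then $(1-p_\pi)^{n'}\ge1/2$, so each path is bad with probability at most $C\gamma$. With probability at least $1-C\varepsilon^2$, the fraction of bad paths is at most $\varepsilon^{2H+8}$.

**From paths to parameters.** Let $U=(U_0,\dots,U_{H-1},0)\in\mathbb R^P$. Let $b_\pi(U)\in\mathbb R^{d_0}$ be the derivative in direction $U$ of
$$a_{j_H}\,W_{H-1}[j_H,j_{H-1}]\cdots W_1[j_2,j_1]\,W_0[j_1,\cdot\,].$$
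Expanding the definition of $A$ gives $A(x)^\top U=\sum_\pi D_\pi(x)\,b_\pi(U)$.

Define the path masses
$$\beta_{0,k}=1,\quad\beta_{\ell+1,j}=\sum_kW_\ell[j,k]^2\beta_{\ell,k},\qquad\alpha_{H,j}=a_j^2,\quad\alpha_{\ell,k}=\sum_j\alpha_{\ell+1,j}W_\ell[j,k]^2 .$$
With overwhelming probability, all $\beta_{\ell,k}$ and all $\alpha_{\ell,k}$ with $\ell<H$ are at least $c$, and at most $C\varepsilon^2n$ indices have $|a_j|<\varepsilon^2$. Require the corresponding rows of $U_{H-1}$ to vanish. Require also that
$$\sum_kU_\ell[j,k]\,W_\ell[j,k]\,\beta_{\ell,k}=0\quad\text{for all }\ell,j. \tag{6}$$
These conditions define a subspace of codimension at most $C\varepsilon^2P$.

In $\sum_\pi\|b_\pi(U)\|^2$, consider a cross term between layers $\ell<\ell'$. Summing over the input coordinate and $j_1,\dots,j_\ell$ produces the left side of (6), so the term vanishes. On the subspace we thus have
$$\sum_\pi\|b_\pi(U)\|^2=\sum_{\ell,j,k}\alpha_{\ell+1,j}\,\beta_{\ell,k}\,U_\ell[j,k]^2\ge c\varepsilon^4\|U\|^2 .$$

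For regular weights, each quadratic form $U\mapsto\|b_\pi(U)\|^2$ has trace at most $Cn^{2-H}\log^{2H}n$. Their sum over bad paths has trace at most $C\varepsilon^8P$. So that sum is at most $\varepsilon^5\|U\|^2$ on a subspace of codimension at most $C\varepsilon^3P$.

On the intersection of the two subspaces, apply Proposition 1 to each coordinate of $b_\pi(U)$:
$$U^\top QU\ge\Big(\frac{c\,\varepsilon^4}{n'}-\frac{\varepsilon^5}n\Big)\|U\|^2\ge\varepsilon^C\|U\|^2 .$$
The intersection has codimension at most $\varepsilon P$. The min–max principle finishes the proof. ∎

### A.4 Proof of Proposition 3

By Proposition 2 with $\varepsilon^3$, all but $\varepsilon^3P$ eigenvalues of $Q$ are at least $q$, a fixed power of $\varepsilon$. Apply Lemma 1 with $s=\varepsilon^6q$, so that $\rho=\varepsilon^4q$. Write $\Pi=\Pi_{H+1}$.

Let $\tilde\phi=\tilde g\tilde AX$ be the gradient (1) computed with the gates $\tilde D$. Given $\mathcal F_{H+1}$, it is exactly Gaussian, with covariance
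$$B=s^2\tilde g^2\,\tilde A\Pi\tilde A^\top,\qquad\|B\|\le Cn .$$
Lemma 1 and Cauchy–Schwarz give
$$\mathbb E\|\phi-\tilde\phi\|^2\le\exp(-c\varepsilon^{-4}). \tag{7}$$

**The covariance is large in most directions.** Given $x_H$, the output $f$ is Gaussian with variance $\|x_H\|^2/n$. Since $|g|\ge(1+e^{|f|})^{-1}$, we have $\Pr[|g|<s]\le s$ over weights and data. So $\Pr_Z[|g|<s]\le\rho$ with probability at least $1-\varepsilon^2$ over the weights.

Let $\mathcal E$ be the event that $\tilde D=D$, $|g|\ge s$, and $\Pi$ has corank at most $C\rho n$. The matrix $Q-\mathbb E[\mathbf 1_{\mathcal E}A\Pi A^\top]$ is positive semidefinite. Its trace is at most
$$Cn\cdot\rho n+Cn^2\Pr[\mathcal E^c]\le C\varepsilon^4qP .$$
So it has at most $\varepsilon^3P$ eigenvalues above $q/2$. Consequently, the quadratic form of $\mathbb EB$ is at least $\nu=s^4q/2$ on unit vectors of a subspace of dimension at least $(1-2\varepsilon^3)P$.

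Set $t=\varepsilon^2s^2\sqrt q$, so that $t^2=2\varepsilon^4\nu$. Since $\mathrm{Cov}\,\tilde\phi\succeq\mathbb EB$, the claim about $\Sigma$ follows from (7).

**Comparing the two resolutions.** Put $\eta=e^{-1/\varepsilon}$. Let $\tilde S$ be the centered, normalized sum of $M$ independent copies of $\tilde\phi$. By independence, $\mathbb E\|S_M-\tilde S\|^2$ obeys the bound (7) for every $M$. By (T2), replacing $S_M$ with $\tilde S$ changes each of the two entropies by $o(1)$.

Let $\mathcal F$ be generated by the fields $\mathcal F_{H+1}$ of all $M$ samples. Given $\mathcal F$, the vector $\tilde S$ is Gaussian with covariance $\frac1M\sum_mB_m$. Call its eigenvalues $k_i$. Suppose $M\ge n\varepsilon^{-2}/\nu$. By (T3) on the subspace above, at least $(1-2\varepsilon^3)P$ of the $k_i$ exceed $\nu/2$, with overwhelming probability.

Let $N'$ be another standard Gaussian vector and $V=\tilde S+\eta N+\sqrt{t^2-\eta^2}\,N'$. Since $N'$ is independent of $\mathcal F$,
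$$h(\tilde S+tN)-h(\tilde S+\eta N)=I(N';V)\le I(N';V\mid\mathcal F)=\frac12\,\mathbb E\sum_i\log\frac{k_i+t^2}{k_i+\eta^2}.$$
An eigenvalue above $\nu/2$ contributes at most $t^2/\nu=2\varepsilon^4$. Any other contributes at most $\log(t/\eta)\le1/\varepsilon$. The total is at most $C\varepsilon^2P$. ∎

### A.5 Proofs of Proposition 4 and Theorem 2(iii)

*Proof of Proposition 4.* Let $\Gamma\sim\mathcal N(0,\Sigma)$. We must bound $h(\Gamma+\varepsilon N)-h(S_M+\varepsilon N)$.

Use Lemma 2, and let $\Pi$ project onto $m^\perp$. If $\mathbb E\|U\|^2\le CP$, then the chain rule for entropy gives
$$0\le h(U+\varepsilon N)-h(\Pi U+\varepsilon N)\le\tfrac12\log(1+CP/\varepsilon^2).$$
So we may replace $S_M,\Gamma$ by $\Pi S_M,\Pi\Gamma$ at cost $O(\log n)$.

Put $\Psi'=\Pi\Psi$ and $\phi'=\hat g\,\Psi'(\omega)$. This vector is centered, and $\mathbb E\|\Pi\bar\phi-\phi'\|^2\le C\varepsilon^6P$. Let $S'$ be its normalized sum, $\Sigma'$ its covariance, and $\Gamma'\sim\mathcal N(0,\Sigma')$. The same mean square bound holds for $\Pi S_M-S'$. It also holds for $\Pi\Gamma-\Gamma'$ under the Gaussian coupling with the joint covariance of $(\Pi\bar\phi,\phi')$. By (T2), we may pass to $S'$ and $\Gamma'$ at cost $C\varepsilon^2P$.

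With $\partial\Psi'$ denoting the derivative, define
$$\Theta=\hat g^2\int_0^1\partial\Psi'(\omega_t)\,\partial\Psi'(\omega)^\top dt .$$
Let $\bar\Theta$ be its average over the $M$ samples. For every smooth Lipschitz vector field $k$, (T5) gives
$$\mathbb E\langle S',k(S')\rangle=\mathbb E\langle\bar\Theta,\partial k(S')\rangle. \tag{8}$$
Taking $k$ linear shows that $\mathbb E\Theta=\Sigma'$. The rank and Lipschitz bounds give $\|\Theta\|_F\le Cn^{3/2}\varepsilon^{-18}$. Hence
$$\mathbb E\|\bar\Theta-\Sigma'\|_F^2\le Cn^3\varepsilon^{-36}/M\le C\varepsilon^8P .$$

Take $\Gamma'$ independent of everything else, and put $V_\theta=S'\cos\theta+\Gamma'\sin\theta+\varepsilon N$. Let $k_\theta$ be minus the gradient of its log-density. This field is smooth and Lipschitz because $S'$ is bounded. It satisfies $\mathbb E\|k_\theta(V_\theta)\|^2\le P/\varepsilon^2$. By (8) and Gaussian integration by parts, first in $\Gamma'$ and then in $N$,
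$$\begin{aligned}
\frac d{d\theta}h(V_\theta)&=\mathbb E\big\langle k_\theta(V_\theta),\ \Gamma'\cos\theta-S'\sin\theta\big\rangle\\
&=\sin\theta\cos\theta\ \mathbb E\big\langle\Sigma'-\bar\Theta,\ \partial k_\theta(V_\theta)\big\rangle\\
&=\varepsilon^{-1}\sin\theta\cos\theta\ \mathbb E\big\langle(\Sigma'-\bar\Theta)N,\ k_\theta(V_\theta)\big\rangle .
\end{aligned}$$
By Cauchy–Schwarz, this is at most $C\varepsilon^2P$ in absolute value. Integrate over $[0,\pi/2]$. ∎

*Proof of Theorem 2(iii).* By part (ii) with $\varepsilon^2$, all but $\varepsilon^2P$ eigenvalues of $\Sigma$ are at least $\nu$, a fixed power of $\varepsilon$. Let $\eta^2\le\varepsilon^2\nu$. Then
$$(1-2\varepsilon^2)P\le\mathbb E\kappa\le P. \tag{9}$$

Apply Lemma 2 with $\varepsilon\nu$. Within the span of the eigenvectors with eigenvalue at least $\nu$, take the vectors orthogonal to $(\Sigma+\eta^2I)^{-1/2}m$, and let $\Pi$ project onto them. Put $B=\Pi(\Sigma+\eta^2I)^{-1/2}$. Then $\|B\|\le\nu^{-1/2}$ and $Bm=0$. Moreover, $\kappa-\|B\bar\phi\|^2$ is nonnegative and has mean at most $\varepsilon^2P+1$.

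Let $b=\mathbb E\|B\Psi(\omega)\|$, so that $b\le Cn/\sqrt\nu$. In the sequence
$$\|B\bar\phi\|,\qquad|\hat g|\,\|B\Psi(\omega)\|,\qquad|\hat g|\,b,\qquad|g|\,b,$$
consecutive terms differ by at most $C\varepsilon^2\sqrt P$ in $L^2$. The first and last comparisons come from Lemma 2. The middle one follows from (T5), since $\mathrm{Var}\,\|B\Psi\|\le Cn(\varepsilon\nu)^{-18}/\nu\le\varepsilon^4P$.

As $\mathbb E\|B\bar\phi\|^2\le P$, it follows that $\mathbb E|\kappa-b^2g^2|\le C\varepsilon^2P$. With (9), this gives $|b^2\,\mathbb Eg^2-P|\le C\varepsilon^2P$. The triangle inequality finishes the proof. ∎

### A.6 Proof of Theorem 1

Apply Theorem 2 with $\beta=\varepsilon^{12}$.

**Mutual information.** For integers $m\ge1$, put
$$e(m)=h\Big(\sum_{i\le m}\bar\phi(Z_i)+\eta\sqrt M\,N\Big),\qquad e_*(m)=\tfrac12\log\det\big(2\pi e\,(m\Sigma+M\eta^2I)\big).$$
The increment $e(m)-e(m-1)$ is the mutual information between $Z_1$ and the $m$-th noisy sum. By data processing it is nonincreasing in $m$, as in [26]. So, with $k=\lceil\sqrt\beta M\rceil$,
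$$\frac{e(M+k)-e(M)}k\le I(Z_1;G)\le\frac{e(M)-e(M-k)}k .$$

For $|m-M|\le k$, Theorem 2(i) at noise level $\eta\sqrt{M/m}$ gives $0\le e_*(m)-e(m)\le\beta P$. In the same range, Theorem 2(iii) gives
$$e_*'(m)=\big(1+O(\sqrt\beta)\big)\frac{\mathbb E\kappa}{2M}=\big(1+O(\sqrt\beta)\big)\frac\lambda2 .$$
Hence $I(Z_1;G)=\lambda/2+O(\sqrt\beta\,\lambda)$. This proves (a).

**The likelihood ratio.** Whiten by putting
$$w_m=(\Sigma+\eta^2I)^{-1/2}\bar\phi(Z_m),\qquad V=(\Sigma+\eta^2I)^{-1/2}G .$$
Then $\|w_m\|^2=\kappa(Z_m)$ and $\mathbb E\,w_mw_m^\top\preceq I$.

By (T1), we can generate from $G$ and independent randomness a standard Gaussian vector $V_0$ such that $R=V-V_0$ has $\mathbb E\|R\|^2\le2\beta P$. The samples remain exchangeable jointly with $R$. Define
$$L_0=\frac{\langle w_1,V_0\rangle}{\sqrt M}-\frac{\|w_1\|^2}{2M}.$$

Under the product of the laws of $Z_1$ and $(G,V_0)$, the variable $e^{L_0}$ has mean exactly one. So it is the density of a probability measure. The true joint law has density $e^{\iota}$ with respect to the same product. The divergence of the true law from this measure is therefore $I(Z_1;G)-\mathbb EL_0$.

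We have $\mathbb E\langle w_1,V\rangle=\mathbb E\kappa/\sqrt M$. By exchangeability,
$$\frac{|\mathbb E\langle w_1,R\rangle|}{\sqrt M}=\frac1M\Big|\mathbb E\Big\langle M^{-1/2}\sum_mw_m,\ R\Big\rangle\Big|\le\sqrt{2\beta}\,\lambda .$$
So $\mathbb EL_0=\lambda/2+O(\sqrt\beta\lambda)$, and the divergence is $O(\sqrt\beta\lambda)$. By (T4),
$$\mathbb E|\iota-L_0|\le C\varepsilon^3(\lambda+\sqrt\lambda). \tag{10}$$

**The linear score.** We have $L-L_0=\langle w_1,R\rangle/\sqrt M$. Put $w_m'=w_m\mathbf 1\{\|w_m\|^2\le\varepsilon^{-3}P\}$, so that $w_1'=w_1$ except with probability $\varepsilon^3$. By (T3),
$$\mathbb E\Big\|\sum_mw'_mw_m'^\top\Big\|\le C(M+\varepsilon^{-4}P).$$
Exchangeability and Cauchy–Schwarz now give
$$\frac{\mathbb E|\langle w_1',R\rangle|}{\sqrt M}\le\frac1M\,\mathbb E\Big[\Big\|\sum_mw'_mw_m'^\top\Big\|^{1/2}\|R\|\Big]\le C\varepsilon^4(\lambda+\sqrt\lambda). \tag{11}$$

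**The law of the score.** Put $V'=V-w_1/\sqrt M$, which is independent of $Z_1$. Then
$$L(Z_1,G)=\frac{\kappa(Z_1)}{2M}+\frac{\langle w_1,V'\rangle}{\sqrt M}.$$
Add to $V'$ the contribution of a fresh sample and apply (T1). This gives a standard Gaussian vector $V_1$ such that $(V',V_1)$ is independent of $Z_1$ and
$$\mathbb E\|V'-V_1\|^2\le4\beta P+2P/M\le6\beta P .$$

Let $\mathcal N=\langle w_1,V_1\rangle/\|w_1\|$, using any fixed unit vector if $w_1=0$. It is standard normal and independent of $Z_1$. Since $\mathbb E\,w_1w_1^\top\preceq I$, we have $\mathbb E\langle w_1,V'-V_1\rangle^2\le6\beta P$. Theorem 2(iii) gives
$$\mathbb E\big(\sqrt{\kappa/M}-\mu\big)^2\le\mathbb E|\kappa/M-\mu^2|\le\beta\lambda .$$
Therefore
$$\mathbb E\big|L(Z_1,G)-\tfrac12\mu^2-\mu\mathcal N\big|\le C\varepsilon^6(\lambda+\sqrt\lambda). \tag{12}$$

For a fresh sample $Z$, the pair $(V,V_0)$ is already independent of $Z$. The same calculation gives (12) for $L(Z,G)$, with $-\frac12\mu^2$ in place of $\frac12\mu^2$.

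Markov's inequality applied to (10), (11) and (12) proves (b) and (c). ∎
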